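\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\El}{\mathrm{El}}
\newcommand{\slot}{\mathrm{slot}}

\begin{document}

\title{Optimal Generation of Random Bits from Loaded Dice in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou and Bruck transform any algorithm for a biased coin into one for an $m$-sided die, preserving asymptotic optimality. We strengthen asymptotic optimality to optimality at every input length, and reduce the running time to that of reading the input. From $n$ rolls of an unknown die, our scheme generates as many exactly unbiased bits as any algorithm can. For $m\le n^{1-\epsilon}$ it takes $O(n\log m/\log n)$ expected operations on words of $\Theta(\log n)$ bits. A variant meets this time bound in the worst case for all $m\le 2^n$, and loses at most $2+1/n$ bits on average. In addition, we show that every symbol-by-symbol binarization comes from a tree and, for long inputs, loses a number of bits linear in the number of faces that can occur, whichever binary algorithm it uses.
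\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper is about turning $n$ independent rolls of an $m$-sided die, whose distribution is unknown, into bits that are exactly independent and unbiased. An algorithm for this task is judged by the number of bits it generates and by its running time. We show that one algorithm can be optimal in both respects.

The first algorithm for a coin is due to von Neumann \cite{Neumann}. Elias \cite{Elias} reached the entropy bound by computing the rank of the input among its rearrangements. His method extends to dice and maximizes the expected output at every length \cite{Juels,PaeLoui,SW}. Seroussi and Weinberger \cite{SW} showed that, for a fixed die with positive probabilities and entropy $H$, this maximum is $nH-\frac{m-1}{2}\log n+O(1)$. The rank, however, requires arithmetic on long integers. For a coin, the fast method of Ryabko and Matchikina \cite{RM} takes $O(n\log^3n\log\log n)$ bit operations. The algorithm of Peres \cite{Peres} takes only $O(n\log n)$, but on a fair coin it falls short of the entropy by $n^{0.694\ldots+o(1)}$ bits \cite{LLY}.

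Zhou and Bruck \cite{ZB} showed how to use any coin algorithm $\Psi$ on a die. They split the rolls into binary sequences along a tree, apply $\Psi$ to each sequence, and concatenate the results. They proved that the output is unbiased, and that its expected length is $nH-o(n)$ for a fixed die if $\Psi$ is asymptotically optimal. Pae \cite{Pae} extended this to arbitrary trees. Recently Garivier \cite{Garivier} bounded the $o(n)$ term by $O(mn^{0.773}\log n)$ when $\Psi$ is Peres's algorithm. For the opposite task of sampling a word with given letter counts, Bodini and Durand \cite{BD1,BD2} obtained linear time with a number of random bits that is optimal to first order.

The input occupies $\Theta(L)$ words of $\Theta(\log n)$ bits, where
$$L=\frac{n\log m}{\log n}.$$
By \emph{linear time} we mean $O(L)$ word operations. For a fixed die this is $O(n/\log n)$, and for any $m$ polynomial in $n$ it is $O(1)$ per roll. Our results are as follows.
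\begin{itemize}
\item There is an algorithm whose output length stochastically dominates that of every other algorithm, for every die and every $n$. In particular it dominates the scheme of \cite{ZB} for every $\Psi$. If $m=O(n/\log^{22}n)$, its expected running time is $O(L)$ for every die, and this order cannot be improved (Theorem~\ref{thm_exact}).
\item For all $m\le2^n$, there is an algorithm with worst-case time $O(L)$ whose expected output is within $2+1/n$ bits of the optimum (Theorem~\ref{thm_fast}). For a fixed die the gap tends to zero.
\item No symbol-by-symbol binarization does as well for large $m$. For a fixed die with positive probabilities and all large $n$, it loses at least $(m-1)/20-2$ bits against the optimum, whatever $\Psi$ is (Theorem~\ref{thm_lower}).
\end{itemize}
The gain in speed is not only a change of units. Even if each word operation is charged $O(\log^2n)$ bit operations, the cost for a coin is $O(n\log n)$, as for Peres's algorithm.

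The construction draws on several known ideas. Enumerative coding \cite{Cover} has been implemented with short floating-point numbers \cite{Immink,Tomic,TER}, and so has arithmetic coding for words of given composition \cite{PXK}. Such codes work symbol by symbol and give up a bijection with the whole class. For a coin, a version of Theorem~\ref{thm_fast} with $O(n)$ word operations could be assembled from them. Our basic step is the update of Duda's asymmetric numeral systems \cite{Duda}, and we maintain its table by swaps, as in permutation ranking \cite{MR}. Falling back on exact arithmetic in rare cases is familiar from random generation \cite{DZ}. What we add is a ranking of the whole class whose common case costs $O(L)$ for every alphabet size, and a proof that the exact size of the class is seldom needed.

Section~\ref{sec_existing} reviews the algorithms that we build on. Section~\ref{sec_scheme} presents the new scheme and proves its optimality. Section~\ref{sec_binarization} establishes the limits of binarization, and Section~\ref{sec_conclusion} concludes.

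\section{Existing Algorithms for Loaded Dice}
\label{sec_existing}

We write $[k]=\{0,\ldots,k-1\}$. Logarithms are to base $2$, $h$ is the binary entropy function, and $\|y\|$ is the distance from $y$ to the nearest integer. The input is $X\in[m]^n$. A function $f:[m]^n\to\{0,1\}^*$ is an \emph{extractor} if, for every die, any two strings of the same length are equally likely values of $f(X)$. A \emph{coin algorithm} is a function on binary strings that is an extractor at each length.

A \emph{class} $S$ is the set of all sequences with given face counts $n_0,\ldots,n_{m-1}$. Its size is
$$N=\frac{n!}{n_0!\cdots n_{m-1}!}.$$
Given its class, $X$ is uniform on it.

\subsection{Elias Algorithm}

Let $N=2^{e_1}+2^{e_2}+\cdots$ with $e_1>e_2>\cdots$, and cut $[N]$ into consecutive intervals of these sizes. For $r$ in the $i$th interval, put $\ell(r,N)=e_i$, and let $\El(r,N)$ be the string of the $e_i$ lowest bits of $r$. On each interval, every string of the corresponding length occurs once. Elias's algorithm outputs $\El(r,N)$, where $r$ is the rank of $X$ in its class. Any bijection from the class to $[N]$ can serve as the rank.

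The number $\ell(r,N)$ is the highest bit position at which $r$ and $N$ differ. Equivalently,
\begin{equation}\label{eq_val}
\ell(r,N)=\max\{e:(r,N]\text{ contains a multiple of }2^e\}.
\end{equation}
In particular, $\ell(r,N)$ is nondecreasing in $N$.

\subsection{Binarization Scheme}

Take a binary tree whose leaves are the $m$ faces. Each of its $m-1$ internal nodes defines a map $\varphi$ that sends the faces in its left subtree to $0$, sends those in its right subtree to $1$, and deletes the others. Applying $\varphi$ to each roll gives a binary sequence $\varphi(X)$. For every coin algorithm $\Psi$, the concatenation of the strings $\Psi(\varphi(X))$ is an extractor \cite{ZB,Pae}. With the balanced tree of \cite{ZB}, distributing the bits one at a time takes $n\lceil\log m\rceil$ steps before $\Psi$ is called.

\subsection{Properties}

The next two lemmas are known \cite{Elias,Juels,PaeLoui,SW}. We include their short proofs.

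\begin{Lemma}\label{lem_class}
A function is an extractor if and only if, in every class, any two strings of the same length have the same number of preimages.
\end{Lemma}

\begin{IEEEproof}
The difference between the probabilities of two strings is a homogeneous polynomial in the face probabilities. Its coefficients are the differences between the numbers of preimages in the classes. It vanishes on the simplex if and only if all coefficients are zero.
\end{IEEEproof}

\begin{Lemma}\label{lem_elias}
On a class of size $N$, and for every $k$, no extractor outputs at least $k$ bits on more sequences than Elias's algorithm does. The mean of $\ell(r,N)$ over $r\in[N]$ is $\log N-D(N)$, where
$$h\big(2^{\lfloor\log N\rfloor}/N\big)\le D(N)\le2.$$
\end{Lemma}

\begin{IEEEproof}
By Lemma~\ref{lem_class}, the number of sequences that yield at least $k$ bits is a multiple of $2^k$. So it is at most $2^k\lfloor N/2^k\rfloor$, which Elias's algorithm attains.

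The quantity $D(N)$ is the entropy of the index $i$ of the interval containing a uniform $r$. It is at least the entropy of the indicator of $i=1$. Each interval holds more than half of what the earlier ones leave, so the mean of $i$ is at most $2$. A positive integer variable with mean at most $2$ has entropy at most $2$.
\end{IEEEproof}

\section{A Linear-Time Scheme for Loaded Dice}
\label{sec_scheme}

We use a random access machine with words of $\Theta(\log n)$ bits. Addition, subtraction, multiplication, integer division, shifts and Boolean operations take unit time. Input and output are packed into words, with $\lceil\log m\rceil$ bits per roll. The algorithms are deterministic, and the time to build their tables is counted.

An integer is \emph{short} if it has $O(\log n)$ bits. Arithmetic on short integers takes constant time. So does floating-point arithmetic with short mantissas and exponents, using a table of size $O(\sqrt n)$ to locate leading bits.

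Throughout this section $2\le m\le2^n$, and implied constants do not depend on $m$ or on the die. We assume that $n$ exceeds a suitable absolute constant. For smaller $n$, both of our algorithms are defined to be Elias's.

\subsection{An Example}

Consider the input $X=012112210$ used in \cite{ZB}. Its face counts are $(2,4,3)$, so $N=1260$. The binarization tree factors this class into binary classes of sizes $84$ and $15$. With the best $\Psi$ they give about $7.70$ bits on average, whereas the optimum is about $9.30$.

Of the $1260$ sequences, $280$ start with $0$, $560$ with $1$, and $420$ with $2$. Suppose that we can rank the last eight rolls, and that we know only the ratio $2:4:3$ and the estimate $1200\le N\le1300$. Make an urn with nine slots, and give two of them to face $0$, four to face $1$, and three to face $2$. Now deal out ranks in eight rounds, with $16$ consecutive ranks for each slot in each round. This assigns the ranks below $8\cdot9\cdot16=1152$, without gaps. The estimate guarantees that no face runs out of sequences.

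For instance, let the first roll be $0$, and let the rest have rank $181=(5\cdot2+1)\cdot16+5$. The whole sequence then has rank
$$(5\cdot9+1)\cdot16+5=741.$$
Only the leading bits have changed. The estimate also shows that $\ell(741,N)=10$, so ten bits can be output without computing $N$.

The remaining $108$ sequences receive the ranks from $1152$ to $1259$ by exact counting. With more precise estimates, such sequences become rare enough for their cost to be negligible.

\subsection{The Scheme}

Fix a class $S$. Put
$$b=\max\Big\{1,\Big\lfloor\frac{\log n}{4\lceil\log m\rceil}\Big\rfloor\Big\},\qquad n'=\lfloor n/b\rfloor=O(L).$$
Cut a sequence into $n'$ blocks of $b$ rolls, followed by fewer than $b$ leftover rolls. We identify the sequence by asking questions of two kinds.

\emph{Counting questions} come first, and are asked only if $b\ge2$. They concern groups of positions. Each leftover position forms a group, and these groups are taken first. Then, for each string $\gamma$ over $[m]$ of length less than $b$, there is a group consisting of position $|\gamma|+1$ of every block that starts with $\gamma$. These groups are taken in order of $|\gamma|$, with ties broken lexicographically. For each group, and for $a=0,\ldots,m-1$ in turn, we ask how many of its positions hold face $a$. There are at most $mb+2m^b\le3n^{1/4}$ such questions. Their answers carry exactly the following information: the leftover rolls and the multiset of blocks. If $b=1$, this information is already given by $S$.

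\emph{Block questions} then ask for the blocks, from left to right.

The sequences of answers that occur in $S$ form a tree of depth at most $2n$, whose leaves are the members of $S$. Let $N_v$ be the number of leaves below a node $v$. For a child $u$ of $v$, let $P_u=N_u/N_v$. We order the children so that a child with $P_u>1/2$, if there is one, comes first. The others follow in increasing order of their answers.

Let $\eta$ be the power of two in $(n^{-6}/2,n^{-6}]$, and put
$$Z=8(n+1)/\eta,\qquad W=\lceil\log(4Z/\eta)\rceil=O(\log n).$$
We use floating-point estimates $\tilde N_v$ and $\tilde P_u$ with relative error at most $2^{-W-3}$. They depend only on the class and the node, and they are specified in the proof of Lemma~\ref{lem_time}. A node $v$ is \emph{large} if $\tilde N\ge2^W$ at $v$ and at all its ancestors, and \emph{small} otherwise. A small node has $N_v<2^{W+1}$, so rounding $\tilde N_v$ gives $N_v$ exactly.

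Each internal node $v$ has an \emph{urn} with $t_v$ slots. A child $u$ owns $c_u\ge0$ of them, denoted by $\slot_v(u,i)\in[t_v]$ for $i\in[c_u]$. Every slot has exactly one owner.
\begin{itemize}
\item At a counting question, $c_u=\lfloor Z\tilde P_u\rfloor$ if the answer $u$ is within $\sqrt n\log n$ of the mean answer under $(P_u)$. Otherwise $c_u=0$. The slots are allotted consecutively, in increasing order of the answers.
\item At a block question, $t_v$ is the number of remaining blocks, and $c_w$ is the number of them equal to $w$. The urn is an array of the pairs $(w,i)$ with $i\in[c_w]$, and the slot of a pair is its position. At the first block question the array is sorted. After the answer $w$, we swap $(w,c_w-1)$ with the last entry and delete it.
\end{itemize}
Thus the urn at $v$ is determined by $S$ and the answers leading to $v$.

For a large node $v$ at depth $j$, let $\tau_j=1-5(2n-j)\eta$ and
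$$s_v=\lfloor\log\tilde N_v\rfloor-W,\qquad q_v=\Big\lfloor\frac{\tau_j\tilde N_v}{t_v2^{s_v}}\Big\rfloor.$$
For a small internal node, let $s_v=q_v=0$. In both cases put
$$M_v=q_vt_v2^{s_v},\qquad Q_u=q_vc_u2^{s_v},$$
so that $\sum_uQ_u=M_v$. In the example, $q_v$ is the number of rounds and $2^{s_v}=16$.

We now define a rank $\rho_v(X)$ at each node on the path of $X$, starting with $0$ at the leaf. Let $u$ be the child of $v$ on this path. If $\rho_u<Q_u$, we call the step \emph{regular}. In that case write $\rho_u=(yc_u+i)2^{s_v}+l$ with $i\in[c_u]$ and $l\in[2^{s_v}]$, and set
\begin{equation}\label{eq_regular}
\rho_v=\big(yt_v+\slot_v(u,i)\big)2^{s_v}+l.
\end{equation}
Otherwise set
\begin{equation}\label{eq_other}
\rho_v=M_v+\sum_{u'<u}(N_{u'}-Q_{u'})+\rho_u-Q_u.
\end{equation}
Let $\rho(X)$ be the rank at the root. Let $M$ be the value of $M_v$ at the root if the root is large, and let $M=N$ otherwise.

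\vspace{0.05in}
\noindent\textbf{Algorithm $F$}\\
\textbf{Input:} A sequence $X\in[m]^n$.\\
\textbf{Output:} A sequence of random bits.
\begin{enumerate}
\item Go down the path of $X$, computing the estimates, the urns and $M$.
\item Go back up, computing the ranks. If the step at some large node is not regular, stop and output the empty string.
\item Output $\El(\rho(X),M)$.
\end{enumerate}
\vspace{0.05in}

\begin{Theorem}\label{thm_fast}
For $2\le m\le2^n$, the algorithm $F$ is an extractor and runs in time $O(L)$ on every input. On every class, its mean output length is at least $\log N-2-1/n$. Hence, for every die, no extractor exceeds its expected output by more than $2+1/n$ bits.
\end{Theorem}

\subsection{Proof of Theorem \ref{thm_fast}}

We first check that the urns are accurate, then that $\rho$ is a bijection, and finally that it can be computed quickly.

\begin{Lemma}\label{lem_urn}
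Every internal node $v$ has at most $1+\log N_v$ children, and its urn satisfies $1\le t_v\le2Z$ and
\begin{equation}\label{eq_urn}
c_u/t_v\le(1+\eta)P_u
\end{equation}
for every child $u$. At a counting question, $(P_u)$ is a hypergeometric distribution whose parameters are determined by $S$ and the earlier answers.
\end{Lemma}

\begin{IEEEproof}
Below a block question, the leaves are all the arrangements of the remaining blocks. Hence $c_u/t_v=P_u$. If $d$ distinct blocks remain, then $N_v\ge d!\ge2^{d-1}$.

For a counting question, take $X$ uniform on $S$ and expose its rolls one group at a time. The positions of a group are determined by the rolls exposed before it. Given these rolls, the unexposed rolls are uniformly arranged.

Consider the question about face $a$ in some group. Among the rolls outside all earlier groups, let $\alpha$ be the number equal to $a$, and let $\beta$ be the number greater than $a$. Let $k$ be the number of positions of the current group that hold a face at least $a$. All three numbers are functions of $S$ and the earlier answers. Condition on the rolls in the earlier groups, and on the positions of each face less than $a$. This information determines the earlier answers, and leaves the other $\alpha+\beta$ rolls uniformly arranged. Therefore the answer $j$ has probability
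\begin{equation}\label{eq_hyper}
\binom{\alpha}{j}\binom{\beta}{k-j}\Big/\binom{\alpha+\beta}{k},
\end{equation}
and the same holds given only the earlier answers. The argument also shows that $N_v\ge\binom{\alpha+\beta}{\alpha}\ge2^{\min(\alpha,\beta)}$, while there are at most $1+\min(\alpha,\beta)$ possible answers.

By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, the answer deviates from its mean by more than $\sqrt n\log n$ with probability at most $2\exp(-2\log^2n)\le\eta/8$. Since $2^{-W-3}\le\eta/8$, we get $c_u\le(1+\eta/8)ZP_u$ and
$$t_v\ge(1-\eta/8)^2Z-(n+1)\ge(1-3\eta/8)Z.$$
These bounds imply $1\le t_v\le2Z$ and (\ref{eq_urn}).
\end{IEEEproof}

\begin{Lemma}\label{lem_rank}
The map $\rho$ is a bijection from $S$ to $[N]$, and
$$(1-n^{-4})N\le M\le N.$$
Moreover, $\rho(X)<M$ if and only if the steps at all large nodes on the path of $X$ are regular.
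\end{Lemma}

\begin{IEEEproof}
Let $v$ be a large node at depth $j$. Then $j\le2n-1$, and
$$t_v2^{s_v}\le2Z\cdot2^{-W}\tilde N_v\le\eta\tilde N_v/2\le\eta N_v.$$
The definition of $q_v$ therefore gives
\begin{equation}\label{eq_M}
|M_v/N_v-\tau_j|\le2\eta.
\end{equation}
At the root this proves the bounds on $M$, because $(10n+2)\eta\le n^{-4}$. For a child $u$ of $v$, (\ref{eq_urn}) and (\ref{eq_M}) give
$$\frac{Q_u}{N_u}\le(1+\eta)\frac{M_v}{N_v}\le\tau_j+3\eta=\tau_{j+1}-2\eta.$$
Hence $Q_u\le N_u$. If $u$ is large, then also $Q_u\le M_u$, by (\ref{eq_M}) at $u$.

We show by induction from the leaves that $\rho_v$ maps the leaves below $v$ bijectively onto $[N_v]$. By the induction hypothesis and $Q_u\le N_u$, the leaves with a regular step at $v$ correspond to all tuples $(u,i,y,l)$ with $i\in[c_u]$, $y\in[q_v]$ and $l\in[2^{s_v}]$. Every slot has exactly one owner, so (\ref{eq_regular}) maps these leaves bijectively onto $[M_v]$. Formula (\ref{eq_other}) lists the other leaves consecutively from $M_v$ to $N_v-1$. This completes the induction.

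In particular, the step at $v$ is regular exactly when $\rho_v<M_v$. If it is regular and the next node $u$ is large, then $\rho_u<Q_u\le M_u$, so the step at $u$ is regular too. This proves the last claim when the root is large. When the root is small, there are no large nodes and $M=N$.
\end{IEEEproof}

\begin{Lemma}\label{lem_time}
In time $O(L)$ we can compute $M$, decide whether $\rho(X)<M$, and compute $\rho(X)$ if so. In time $O(n^4)$ we can compute $N$ and $\rho(X)$ for every $X$.
\end{Lemma}

\begin{IEEEproof}
Note that $L\ge n/\log n$, so any cost of the form $n^{3/4}\log^{O(1)}n$ is $O(L)$.

\emph{Answers.} If $b\ge2$, each block is an integer below $n^{1/4}$. One pass over the blocks builds their histogram. From the histogram and the leftover rolls we obtain the face counts, the answers to all counting questions, and the parameters in (\ref{eq_hyper}), in time $O(n^{1/4}\log n)$. If $b=1$, then $n=O(L)$. We radix sort the rolls with digits of $\lfloor\log n\rfloor$ bits, in time $O(n+L)$. This gives the face counts, and lets us rename the faces that occur as $0,1,\ldots$ in increasing order. The renaming depends only on $S$.

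\emph{Estimates.} Any fixed inverse-polynomial relative error is attainable with short mantissas. We tabulate $k!$ to such precision for $k\le\sqrt n$, by successive multiplication. For larger $k\le n$, a constant number of terms of Stirling's series gives $k!$ in time $\log^{O(1)}n$. Only $O(L)$ faces occur, and at most $\sqrt n$ of their counts exceed $\sqrt n$. So the estimate of $N$ at the root costs $O(L)$.

An estimate $\tilde P_u$ costs $O(1)$ at a block question. At a counting question it costs $\log^{O(1)}n$, by (\ref{eq_hyper}). We define $\tilde N_u$ as the rounded product $\tilde N_v\tilde P_u$. We keep the relative error of the root estimate, of each $\tilde P_u$, and of each rounding below $2^{-W}/(100n)$. A path involves at most $4n+1$ such errors, so the accumulated relative error is below $2^{-W-3}$.

\emph{Urns.} The urn of a counting question needs $O(\sqrt n\log n)$ estimates. All such urns on the path therefore cost $n^{3/4}\log^{O(1)}n$. For each of them we store $t_v$, $c_u$ and the first slot of the child $u$ on the path.

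For block questions we keep the array, the multiplicities, and a table giving the current position of each pair. The table is indexed by the initial position of the pair. These structures take time $O(L)$ to build. Each deletion takes constant time, and is recorded so that it can be undone on the way up. We also store $\tilde N_v$, $s_v$ and $q_v$, which take constant time per node.

\emph{Small nodes.} Here (\ref{eq_other}) reads $\rho_v=\rho_u+\sum_{u'<u}N_{u'}$. All numbers in it are short, and the sizes are obtained by rounding their estimates. If $2N_u>N_v$, the sum is empty. Otherwise the number of leaves at least halves, and this can happen at most $W+1$ times among the small nodes of the path.

By Lemma~\ref{lem_urn}, a small node has $O(\log n)$ children. For a counting question they form a known range of integers. For a block question they are among the distinct blocks that remain at the first small block question of the path, which we list once by scanning the array. So the nonempty sums cost $O(L)$ in total.

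\emph{Large nodes.} We keep the current rank in a packed array of $O(n\log m)$ bits. At a large node $v$, both $\rho_u$ and $\rho_v$ are less than $N_v<2^{s_v+W+2}$. The test for regularity is $\lfloor\rho_u/2^{s_v}\rfloor<q_vc_u$, and (\ref{eq_regular}) leaves the lowest $s_v$ bits unchanged. Thus the step reads and rewrites only $W+2$ consecutive bits, at a known position, and takes constant time. The path has $O(L)$ nodes. Together with Lemma~\ref{lem_rank}, this proves the first claim.

\emph{Exact computation.} The nodes of the path have $O(n^2)$ children altogether. The size of each child follows from that of its parent by $O(n)$ multiplications and then $O(n)$ exact divisions by integers at most $n$. The value $N$ is found in the same way. All numbers involved have $O(n)$ words. So all terms of (\ref{eq_regular}) and (\ref{eq_other}) can be computed in time $O(n^4)$.
\end{IEEEproof}

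\begin{IEEEproof}[Proof of Theorem \ref{thm_fast}]
By Lemma~\ref{lem_rank}, on each class $F$ outputs $\El(r,M)$ once for each $r\in[M]$, and outputs the empty string on the other sequences. By Lemma~\ref{lem_class}, it is an extractor. Its running time is $O(L)$ by Lemma~\ref{lem_time}, since $\El$ needs only one scan of its two arguments.

By Lemma~\ref{lem_elias} and $\log N\le n\log n$, the mean output length on the class is at least
\begin{align*}
\frac MN\log M-2&\ge\log N-2n^{-4}-n^{-3}\log n-2\\
&\ge\log N-2-1/n.
\end{align*}
By Lemma~\ref{lem_class}, no extractor outputs more than $\log N$ bits on this class.
\end{IEEEproof}

The theorem yields a universal transformation of the kind given in \cite{ZB}, with one call to $\Psi$ in place of $m-1$ and a weaker hypothesis on $\Psi$. We record it only for comparison, since the output of $F$ needs no further processing.

\begin{Corollary}
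For every coin algorithm $\Psi$, the function $\Psi\circ F$ is an extractor. If $\Psi$ is asymptotically optimal for the fair coin alone, then $\Psi\circ F$ is asymptotically optimal for every fixed die.
\end{Corollary}

\begin{IEEEproof}
Given $|F(X)|=k$, the string $F(X)$ consists of $k$ fair tosses. This proves the first claim. Under the hypothesis, for each $\epsilon>0$ the algorithm $\Psi$ turns them into at least $(1-\epsilon)k-C_\epsilon$ bits on average. There are at most $(n+1)^m$ classes, and $E\log N$ is the entropy of $X$ given its class. Hence
\begin{equation}\label{eq_entropy}
E\log N\ge nH-m\log(n+1),
\end{equation}
and Theorem~\ref{thm_fast} gives $E|F(X)|\ge nH-o(n)$.
\end{IEEEproof}

\subsection{Optimality}

To be exactly optimal we output $\El(\rho(X),N)$ in place of $\El(\rho(X),M)$. The sequences with $\rho(X)\ge M$ are too rare to affect the expected time. The real obstacle is that $N$ is known only approximately. If $N$ is very close to a power of two, then the output on a constant fraction of the class depends on which of the two is larger. We will show that either such classes are unlikely, or $N$ is cheap to compute on average.

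\vspace{0.05in}
\noindent\textbf{Algorithm $F^*$}\\
\textbf{Input:} A sequence $X\in[m]^n$.\\
\textbf{Output:} The string $\El(\rho(X),N)$.
\begin{enumerate}
\item Run the fast procedure of Lemma~\ref{lem_time}. If $\rho(X)\ge M$, run the exact procedure, output $\El(\rho(X),N)$, and stop.
\item Put $N^+=\lfloor(1+2n^{-4})M\rfloor$. If $\ell(\rho(X),M)=\ell(\rho(X),N^+)$, output $\El(\rho(X),M)$ and stop.
\item Compute $N$ by fast multiplication, and output $\El(\rho(X),N)$.
\end{enumerate}
\vspace{0.05in}

Let $\lambda$ be $n$ times the second largest face probability.

\begin{Theorem}\label{thm_exact}
For $2\le m\le2^n$, the algorithm $F^*$ is an extractor with the following properties.
\begin{enumerate}
\item[(a)] For every extractor $f$, every die and every $k$,
$$P[|F^*(X)|\ge k]\ge P[|f(X)|\ge k].$$
\item[(b)] If $m=O(n/\log^{22}n)$, its expected running time is $O(L)$, uniformly over all dice. In this range, every extractor satisfying (a) needs expected time $\Omega(L)$ on the fair die.
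\item[(c)] If $\lambda>0$, then $E|F^*(X)|-E|F(X)|=O(\lambda^{-1/3}\log n)$.
\end{enumerate}
\end{Theorem}

The proof rests on the curvature of $g(k)=\log\binom Tk$. For $0<k<T$, put
\begin{align*}
\kappa(k)&=2g(k)-g(k-1)-g(k+1)\\
&=\log\Big(1+\frac1k\Big)+\log\Big(1+\frac1{T-k}\Big).
\end{align*}
Summing these second differences shows that, for integers $0\le k-i<k<k+j\le T$,
\begin{equation}\label{eq_three}
(i+j)g(k)-jg(k-i)-ig(k+j)=\tfrac12ij(i+j)\bar\kappa,
\end{equation}
where $\bar\kappa$ is a weighted average of the values of $\kappa$ strictly between $k-i$ and $k+j$. The next lemma uses (\ref{eq_three}) in the manner of Jarn\'ik's bound for lattice points on a convex curve \cite{Jarnik}.

\begin{Lemma}\label{lem_anti}
Let $N$ be the size of the class of $X$, and let $\lambda>0$. Uniformly in the real number $y$,
$$P\Big[\|\log N-y\|\le\frac1{2n}\Big]=O(\lambda^{-1/3}).$$
\end{Lemma}

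\begin{IEEEproof}
We may assume that $\lambda\ge100$. Let $p_0\ge p_1$ be the two largest face probabilities. Let $T$ be the total count of these two faces, and let $K$ be the count of the second. Condition on the counts of all other faces. Then $T$ is fixed, $K$ is binomial with parameters $T$ and $\theta=p_1/(p_0+p_1)\le1/2$, and $\log N$ equals $g(K)$ plus a constant.

Put $\mu=T\theta$. By Chebyshev's inequality, $\mu\ge\lambda/2$ except with probability at most $2/\lambda$. Assume this. Again by Chebyshev's inequality, $K$ lies in $J=[\mu/2,3\mu/2]$ except with conditional probability at most $4/\mu$. For $k\in J$, both $k$ and $T-k$ are at least $\mu/2$. Since $x\le\log(1+x)\le x/\ln2$ on $[0,1]$, we get
$$4/n\le\kappa(k)\le6/\mu.$$

Call $k\in J$ \emph{bad} if $K=k$ produces the event in the lemma. Suppose that $k-i<k<k+j$ are all bad, and let $\Delta$ be the left side of (\ref{eq_three}). Then $\Delta\ge2(i+j)/n$. The coefficients of $g$ in $\Delta$ are integers with sum zero, so $\|\Delta\|\le(i+j)/n\le\Delta/2$. Thus $[\Delta/2,3\Delta/2]$ contains a positive integer, and
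$$\frac23\le\Delta\le\frac{3(i+j)^3}{4\mu}.$$
It follows that $i+j>\mu^{1/3}/2$. Consequently, any $R=\lceil\mu^{1/3}/2\rceil$ consecutive integers include at most two bad ones.

Partition the integers into intervals of length $R$. The distribution of $K$ is unimodal, and its largest probability is $O(\mu^{-1/2})$. Set aside the interval containing a mode and its two neighbors. In any other interval, the largest probability is at most the average probability in the next interval toward that mode. So the maxima of all the intervals sum to at most $1/R+O(\mu^{-1/2})$. The probability that $K$ is bad is at most twice this sum, which is $O(\lambda^{-1/3})$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm_exact}]
Lemma~\ref{lem_rank} gives $M\le N\le N^+$. Since $\ell$ is nondecreasing in its second argument, the output in Step 2 equals $\El(\rho(X),N)$. So $F^*$ is Elias's algorithm for the bijection $\rho$. Lemmas~\ref{lem_class} and~\ref{lem_elias} show that it is an extractor satisfying (a).

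Next we bound the probability of reaching Step 3. Fix a class. If $N^+=M$, this step is never reached, and we put $\xi=0$. Otherwise choose an integer $d2^e\in(M,N^+]$ with $e$ as large as possible, and put $\xi=2^e/N\le2/d$. By (\ref{eq_val}), for $r<M$,
\begin{equation}\label{eq_max}
\ell(r,N^+)=\max\{\ell(r,M),e\}.
\end{equation}
So Step 3 is reached only if $\ell(\rho(X),M)<e$. At most $2^j$ ranks have $\ell(r,M)=j$. Hence Step 3 is reached on a fraction at most $\xi$ of the class.

Both $N$ and $d2^e$ lie in $[M,N^+]$, and therefore
$$\|\log N-\log d\|\le\log(1+2n^{-4})\le\frac1{2n}.$$
For $\lambda>0$ we now average over the class, treating the values $d>n$ together. By Lemma~\ref{lem_anti},
\begin{align}
E\xi&\le\frac2n+\sum_{d=1}^n\frac2d\,P\Big[\|\log N-\log d\|\le\frac1{2n}\Big]\nonumber\\
&=O(\lambda^{-1/3}\log n).\label{eq_xi}
\end{align}

We turn to (b). The exact procedure in Step 1 costs $O(n^4)$ and is used with probability at most $n^{-4}$. The rest of Steps 1 and 2 costs $O(L)$. For Step 3, let $z=n-\max_an_a$. After canceling the largest factorial in its denominator, $N$ is a quotient of two products, each of $z$ integers at most $n$. We compute the products by balanced trees and then divide. Multiplication and division of $k$-bit integers take $O(k\log k\log\log k)$ bit operations \cite{SS}, so Step 3 costs $O(L+z\log^4n)$.

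If $\lambda\ge\log^{18}n$, then by (\ref{eq_xi}) Step 3 is reached with probability $O(\log^{-5}n)$. Since $z\le n$, its expected cost is $O(L+n/\log n)=O(L)$.

If $\lambda<\log^{18}n$, we use the fact that $z$ is at most the number of rolls different from the most probable face. So $Ez\le m\lambda$, and the expected cost is $O(L+m\log^{22}n)$. This is $O(L)$ when $m\le\sqrt n$. It is also $O(L)$ when $\sqrt n<m=O(n/\log^{22}n)$, because then $L\ge n/2$.

For the lower bound in (b), Lemma~\ref{lem_elias} and (\ref{eq_entropy}) show that an optimal extractor outputs $\Omega(n\log m)$ bits on average on the fair die. Writing them takes $\Omega(L)$ operations.

Finally we prove (c). The ranks $r\ge M$ contribute at most $n^{-4}\cdot n\log n$ to the difference between the mean output lengths on a class. The ranks $r<M$ contribute nothing if $N^+=M$. Otherwise, by (\ref{eq_max}), they contribute at most
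$$\frac1N\sum_{j=0}^{e-1}(e-j)2^j\le2\xi.$$
Now (c) follows from (\ref{eq_xi}).
\end{IEEEproof}

\section{The Cost of Binarization}
\label{sec_binarization}

\subsection{Motivation}

One may ask whether a better tree, a better coin algorithm, or some other way of splitting the rolls would make the scheme of \cite{ZB} optimal. We use the general definition of Pae \cite{Pae}. A \emph{binarization} is a finite list of maps $\varphi$, each sending every face to $0$, to $1$ or to the empty string, such that the concatenation of the strings $\Psi(\varphi(X))$ is an extractor for every $n$ and every coin algorithm $\Psi$.

The \emph{sides} of $\varphi$ are $\varphi^{-1}(0)$ and $\varphi^{-1}(1)$, and its \emph{support} is their union. A map with an empty side produces constant sequences, on which $\Psi$ outputs nothing. We discard such maps.

\subsection{A Characterization}

Trees give binarizations \cite{ZB,Pae}. We prove the converse.

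\begin{Lemma}\label{lem_tree}
The maps of any binarization are the maps of distinct internal nodes of a single binary tree whose leaves are the $m$ faces.
\end{Lemma}

\begin{IEEEproof}
Write $n(A)=\sum_{a\in A}n_a$. Choose positive face counts with two properties. First, distinct sets $A$ have distinct values $n(A)$. Second, $n(C_0)n(I_1)\ne n(C_1)n(I_0)$ for all pairwise disjoint sets $C_0,C_1,I_0,I_1$, unless both products are zero. Such counts exist, since we need only avoid the zeros of finitely many nonzero polynomials. Let $X$ be uniform on this class. Each $\varphi(X)$ is uniform on a binary class with at least two members, and different maps give different binary classes.

Suppose that a map occurs more than once in the list. Let $\Psi$ send two members of its binary class to $0$ and $1$, and everything else to the empty string. The nonempty outputs are then constant strings of length at least two, contradicting Lemma~\ref{lem_class}.

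Now take two different maps $\varphi$ and $\varphi'$. Let $\Psi$ send two members of each of their binary classes to $0$ and $1$, and everything else to the empty string. By Lemma~\ref{lem_class}, the four corresponding values of $(\varphi(X),\varphi'(X))$ are equally likely. The members were arbitrary, so $\varphi(X)$ and $\varphi'(X)$ are independent.

Let the sides of the two maps be $A_0,A_1$ and $B_0,B_1$, with supports $A$ and $B$. Suppose that $I=A\cap B$ is nonempty. No two faces lie on opposite sides under both maps. Otherwise, suitable sorted values of $\varphi(X)$ and $\varphi'(X)$ would require each of these faces to precede the other, which contradicts independence. It follows that $I$ lies within one side of one of the maps, say $I\subseteq A_0$.

Suppose that $C=B\setminus A$ is nonempty, and put $C_i=C\cap B_i$ and $I_i=I\cap B_i$. Condition on the first roll that lies in $A\cup C$. The probability that $\varphi(X)$ starts with $1$ and $\varphi'(X)$ starts with $0$ is then seen to be
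$$\frac1{n(A)+n(C)}\Big(n(A_1)\frac{n(B_0)}{n(B)}+n(C_0)\frac{n(A_1)}{n(A)}\Big).$$
By independence it equals $n(A_1)n(B_0)/(n(A)n(B))$. This equation simplifies to $n(C_0)n(I_1)=n(C_1)n(I_0)$, so both products are zero. That is impossible, because $B_0$, $B_1$, $C$ and $I$ are all nonempty. Hence $B\subseteq A_0$.

We have shown that any two supports are disjoint, or else one lies within a side of the other map. So the supports, the sides, the singletons and $[m]$ form a tree under inclusion, in which the children of each support are its two sides. Splitting the nodes that have more than two children gives the required binary tree.
\end{IEEEproof}

\subsection{A Lower Bound}

\begin{Theorem}\label{thm_lower}
Fix an $m$-sided die with positive probabilities. For all sufficiently large $n$, every extractor $f$ obtained from a binarization and a coin algorithm satisfies
$$E|f(X)|\le E|F^*(X)|-\frac{m-1}{20}+2.$$
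\end{Theorem}

\begin{IEEEproof}
By Lemma~\ref{lem_tree}, we may assume that $f$ uses all $m-1$ internal nodes of a tree, since adding nodes cannot shorten the output. There are finitely many trees, so we fix one. Let the binary sequence at node $v$ have length $T_v$ and $K_v$ ones. Then $N=\prod_v\binom{T_v}{K_v}$, and Lemma~\ref{lem_elias} gives, for every $\Psi$,
$$E|f(X)|\le E\log N-\sum_vE\,D\Big(\binom{T_v}{K_v}\Big).$$
It also gives $E|F^*(X)|\ge E\log N-2$. So it suffices to show that each term of the sum exceeds $1/20$ for large $n$.

Fix a node and drop the subscript. As $n$ grows, $T$ tends to infinity in probability. Given $T$, the count $K$ is binomial with a fixed parameter $\theta\in(0,1)$. Put
$$\sigma^2=T\theta(1-\theta),\qquad c=\sqrt{(\ln2)/2},\qquad j=\lfloor c\sigma\rfloor.$$
As $T\to\infty$, we have $\kappa(k)=(1+o(1))/(\sigma^2\ln2)$ uniformly for $|k-T\theta|\le2\sigma$. Let $k$ range over the $j$ integers nearest to $T\theta$. By (\ref{eq_three}),
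$$2g(k)-g(k-j)-g(k+j)=\tfrac12+o(1).$$
Since $4/9<1/2$, for large $T$ each triple $\{k-j,k,k+j\}$ contains a point at which $\|g\|\ge1/9$. These $j$ triples are disjoint and lie within $3j/2+1$ of $T\theta$. The de Moivre--Laplace local limit theorem gives
$$P\big[\|g(K)\|\ge\tfrac19\,\big|\,T\big]\ge\frac{c\exp(-9c^2/8)}{\sqrt{2\pi}}-o(1),$$
and the constant on the right exceeds $0.15$. On this event, Lemma~\ref{lem_elias} gives $D(\binom TK)\ge h(2^{-1/9})>0.38$. Since $0.15\cdot0.38>1/20$, the theorem follows.
\end{IEEEproof}

\section{Conclusion}
\label{sec_conclusion}

We have shown that a loaded die with $O(n/\log^{22}n)$ faces can be converted into the largest possible number of random bits in expected time proportional to the number of input words. For up to $2^n$ faces, the same time suffices in the worst case if $2+1/n$ bits may be lost on average. The binarization schemes of \cite{ZB,Pae} reach the entropy to first order, but they round to whole bits at every node of the tree, and Theorem~\ref{thm_lower} shows that these losses add up. Our scheme rounds only once.

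The time bounds are asymptotic. We have not tried to reduce their constants, the working precision or the exponent $22$. Two questions remain open: whether exact optimality is possible in worst-case linear time, and whether it is possible in expected linear time when $m$ is comparable to $n$ or larger. For very large $m$ the rolls of a fair die are usually distinct, and an optimal algorithm then outputs $\lfloor\log n!\rfloor$ bits on more than half of their orderings. The second question therefore involves computing this integer exactly in linear time.

\end{document}
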